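# The Optimal Exponent of Agnostic Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any non-trivial agnostic weak learner can be boosted with near-optimal sample complexity in time polynomial in the sample size. The best known degree of this polynomial is $O(m_0d^*/\theta^2)$. Here $m_0$ and $\theta$ are the sample size and edge of the weak learner, and the dual VC dimension $d^*$ can be exponential in the VC dimension $d$ of the base class. We reduce the degree to $O(\min\{m_0,d/\theta\})$ whenever $m_0\ge d$, and prove a matching lower bound for black-box boosting. For explicitly given base classes the edge leaves the exponent altogether: Boolean combinations of $k$ base hypotheses can be learned agnostically, with near-optimal sample complexity, in polynomial time of degree independent of $k$.

**Keywords:** Boosting, agnostic learning, running time, VC dimension.

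## 1 Introduction

Boosting builds an accurate classifier from calls to a learner that barely beats a coin toss (Schapire, 1990). In the agnostic model, the data come from an arbitrary distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. Write
$$\operatorname{err}_{\mathcal D}(h)=\mathbb P[h(x)\ne y],\qquad \operatorname{cor}_{\mathcal D}(h)=\mathbb E[yh(x)].$$
The goal is to approach $\mathrm{err}^*=\inf_{f\in\mathcal F}\operatorname{err}_{\mathcal D}(f)$ for a reference class $\mathcal F$. The booster's only access to $\mathcal F$ is a weak learner of the following kind.

**Definition 1** (Ghai and Singh, 2024). A possibly randomized algorithm $\mathcal W$ with outputs in $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ is a *$(\gamma_0,\varepsilon_0,\delta_0,m_0)$ agnostic weak learner* for $\mathcal F$, where $\gamma_0,\varepsilon_0,\delta_0\in[0,1]$, if the following holds. For every distribution $\mathcal D'$, with probability at least $1-\delta_0$ over $S\sim\mathcal D'^{m_0}$ and the coins of $\mathcal W$,
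$$\operatorname{cor}_{\mathcal D'}(\mathcal W(S))\ge\gamma_0\sup_{f\in\mathcal F}\operatorname{cor}_{\mathcal D'}(f)-\varepsilon_0 .$$

We assume $\delta_0<1$ and $\theta:=(\gamma_0-\varepsilon_0)/2>0$. The integers $d,d^*\ge1$ bound the VC dimension and the dual VC dimension of the base class $\mathcal H$.

Da Cunha, Høgsgaard, Paudice and Sun (2025) showed that $\tilde O(d/(\theta^2\varepsilon^2))$ examples suffice for excess error $\varepsilon$, and that this is nearly optimal when $\theta=\Omega(\gamma_0)$. Their algorithm takes time exponential in the sample size $n$. Da Cunha, Høgsgaard and Paudice (2026) obtained essentially the same statistical guarantee in time
$$n^{O(m_0\min\{d^*,\ln n\}/\theta^2)}.$$
For a fixed weak learner this is a polynomial. However, with the typical value $m_0\approx d/\theta^2$ and the worst case $d^*\approx2^d$, its degree is about $d2^d/\theta^4$. They asked whether the time can be polynomial in all parameters.

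We determine the right degree. Let
$$s=\min\{m_0,\ d/\theta\}.$$
Throughout, $O(\cdot)$ hides only universal constants. Calling $\mathcal W$ and evaluating a base hypothesis have unit cost.

**Theorem 2 (Upper bound).** *There is an algorithm that, given $\mathcal W$, its parameters, $\delta\in(0,1/2]$ and $3n$ examples from any $\mathcal D$, where $n\ge3$, returns with probability at least $1-\delta$ a classifier $\hat v$ with*
$$\operatorname{err}_{\mathcal D}(\hat v)\le \mathrm{err}^*+O\left(\sqrt{\mathrm{err}^*\cdot\frac{(d/\theta^2)\ln n+\ln(1/\delta)}{n}}+\frac{Td\ln n+\ln(1/\delta)}{n}\right),\tag{1}$$
*where $T=\Theta(\min\{d^*,\ln n\}/\theta^2)$. It makes at most $C\,n^{O(s)}$ calls to $\mathcal W$ and runs in time $C\,n^{O(d+s)}$, where*
$$C=\frac{m_0}{1-\delta_0}\min\{n,n_0\}^{O(d/\theta^2)},\qquad \ln n_0=\operatorname{poly}(d^*,1/\theta,\ln d).$$

The factor $C$ is bounded independently of $n$, so for $m_0\ge d$ the degree is $O(s)$. In the example above it falls from $d2^d/\theta^4$ to $d/\theta$. This is below even the VC dimension of $\mathcal F$, which can be of order $d/\theta^2$ and is the exponent that the Sauer–Shelah lemma gives for exhaustive search over $\mathcal F$.

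The degree $s$ is necessary. A *black-box booster* knows the numerical parameters but not $\mathcal F$ or $\mathcal H$. It may call $\mathcal W$ adaptively on arbitrary sequences of $m_0$ examples, inspect the returned hypotheses everywhere, compute without limit, and output any classifier.

**Theorem 3 (Lower bound).** *There is a universal constant $c$ for which the following holds. Let $d\ge3$, $\theta\le1/64$ and $s_0=\lfloor s/c\rfloor\ge1$. Assume one of:*

1. *$\varepsilon_0,\delta_0>0$ and $m_0\ge c\,(d+\ln(1/\delta_0))/\min\{\varepsilon_0,\theta\}^2$;*
2. *$\varepsilon_0\ge\gamma_0/2$ and $\delta_0\ge7/8$, with no further condition on $m_0$.*

*Let $0<2\varepsilon\le L\le1/2$. Suppose a black-box booster reaches error $\mathrm{err}^*+\varepsilon$ with probability at least $1/2$ whenever $\mathrm{err}^*\le L$. Then, whatever its sample size, its worst-case number of calls is at least*
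$$\frac12\binom{m_0}{s_0}^{-1}\left(\frac{L}{2\varepsilon}\right)^{s_0}.$$

Taking $L=1/2$ and $\varepsilon=\tilde O(n^{-1/2})$, every black-box booster satisfying (1) makes $n^{s_0/2-o(1)}$ calls. So the optimal exponent is $\Theta(\min\{m_0,d/\theta\})$ for the number of calls, and also for the running time when $m_0\ge d$. In particular, the question above has a negative answer for black-box algorithms.

The factor $1/\theta$ is the cost of extracting hypotheses from the weak learner. Combining them is cheaper, which gives a result outside boosting. Let $\Pi_{\mathcal G}(m)$ be the largest number of labelings of $m$ points by a class $\mathcal G$.

**Theorem 4 (Explicit base classes).** *Let $a,b,k\in\mathbb N$. Suppose $\Pi_{\mathcal G}(m)\le(am)^b$ for all $m\ge1$, and hypotheses realizing all labelings of $m$ given points can be listed in time $(am)^{O(b)}$. Let $\Phi$ be any nonempty set of Boolean functions of $k$ bits, and let*
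$$\mathcal F=\{\varphi(g_1,\dots,g_k):\varphi\in\Phi,\ g_i\in\mathcal G\}.$$
*Then $\mathcal F$ can be learned in time $C(a,b,k)\,n^{O(b)}$ with guarantee (1), where $d=\max\{1,\operatorname{VC}(\mathcal F)\}$ and $\theta=1/4$.*

Exhaustive empirical risk minimization has exponent $O(kb)$. Theorem 4 keeps its sample complexity up to logarithmic factors and removes $k$ from the exponent. For example, under arbitrary distributions on $\mathbb Q^r$:

- Intersections of $k$ halfspaces, and threshold networks with $k$ first-layer units, are learned in time $C(k,r)\,n^{O(r)}$.
- Axis-parallel boxes, and decision trees or forests with $k$ splits, are learned in time $C(k,r)\,n^{O(1)}$, since decision stumps have $a=2r$ and $b=1$.

These are results about exponents, and the constants are large. The threshold $n_0$ can be doubly exponential in $d$. For every $n$, however, the time in Theorem 2 is at most $\frac{m_0}{1-\delta_0}n^{O(d/\theta^2)}$.

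## 2 Related works

The closest works are the two by da Cunha et al. cited above. The first relabels the sample in all possible ways, following Hopkins et al. (2022). The second calls $\mathcal W$ on all $m_0$-tuples and searches over all $T$-wise votes. We reuse that enumeration of tuples when $m_0$ is small. We also reuse its pruning of votes through the dual VC dimension, an idea of Moran and Yehudayoff (2016).

The fully polynomial boosters of Kalai and Kanade (2009) and Ghai and Singh (2024, 2025) need $\varepsilon_0$ to shrink with $\varepsilon$. With constant slack, Gavinsky (2003) and Feldman (2010) obtain a constant multiple of $\mathrm{err}^*$.

For compositions, Eden, Glinskih and Raskhodnikova (2025) learn intersections of $k$ halfplanes with an exponent independent of $k$, using dynamic programming in the plane. Esfandiari and Hajiaghayi (2027) learn compositions of halfspaces on the Boolean cube in time subexponential in the dimension, with a superpolynomial sample bound. Theorem 4 concerns near-optimal sample sizes and uses no geometry.

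Our proofs borrow several ideas.

- Separating oppositely labeled pairs, and then aggregating by an arbitrary Boolean rule, is due to Alon, Gonen, Hazan and Moran (2021). We combine it with a quantitative form of the $(p,q)$-theorem for VC classes (Alon and Kleitman, 1992; Matoušek, 2004).
- Our dictionary iterates the chaining of Dudley (1978). It is analogous to sparse grids (Smolyak, 1963) and to multilevel range searching (Matoušek, 1993).
- Deleting small subsamples on which boosting gets stuck is due to Filmus, Mehalel and Moran (2022). The majority of three goes back to Schapire (1990).
- The $O(d/\theta^2)$ bound on sets shattered with margin appears in Larsen and Ritzert (2022) and da Cunha, Larsen and Zou (2026).
- Absorbing a second-order regret term into the prediction rule is in the spirit of van der Hoeven (2020).

## 3 Notation and Preliminaries

The domain $\mathcal X$ is countable. Arithmetic and sampling from explicit distributions have unit cost. The dual VC dimension of $\mathcal H$ is the VC dimension of the maps $h\mapsto h(x)$, $x\in\mathcal X$. The *level sets* of $h$ are $h^{-1}(1)$ and $h^{-1}(-1)$. A *signed sum* of sets is a sum of their indicators with coefficients $\pm1$, with repetitions allowed. We use the following standard facts.

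**(F1)** A class of VC dimension at most $d$ has $\Pi(m)\le(m+1)^d$, and $\Pi(m)\le(em/d)^d$ for $m\ge d$.

**(F2)** Such a class has Rademacher complexity $O(\sqrt{d/m})$ on any $m$ points. With probability $1-\delta$ over $m$ i.i.d. examples, all its empirical correlations are within $O(\sqrt{(d+\ln(1/\delta))/m})$ of the true ones (see Boucheron, Bousquet and Lugosi, 2005).

**(F3)** For a family $\mathcal E$ of events and $m$ i.i.d. draws, with probability $1-\delta$ every $E\in\mathcal E$ satisfies $\mathbb P(E)\le2\hat{\mathbb P}(E)+4\ln(4\Pi_{\mathcal E}(2m)/\delta)/m$ (Anthony and Shawe-Taylor, 1993).

**(F4)** Let $X_1,\dots,X_n\in[0,1]$ be adapted, with conditional means $\bar X_t$, and fix $\epsilon\in(0,1]$. Each of the following holds with probability $1-\delta$:
$$\sum X_t\le(1+\epsilon)\sum\bar X_t+\frac{\ln(1/\delta)}\epsilon,\qquad \sum\bar X_t\le(1+\epsilon)\sum X_t+\frac{2\ln(1/\delta)}\epsilon .$$
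This follows from Markov's inequality, $\mathbb Ee^{\epsilon X}\le e^{\epsilon(1+\epsilon)\mathbb EX}$ and $\mathbb Ee^{-\epsilon X}\le e^{-\epsilon\mathbb EX/(1+\epsilon)}$.

**(F5)** Exponential weights on $N$ experts, with rate $\lambda\in(0,1]$ and losses $\ell_t\in[-1,1]^N$, produces distributions $w_t$ such that, for every expert $i$,
$$\sum_t\mathbb E_{w_t}\ell_t\le\sum_t\ell_t(i)+\frac{\ln N}{\lambda}+\lambda\sum_t\mathbb E_{w_t}\ell_t^2 .$$
This is the usual potential argument with $e^{-z}\le1-z+z^2$ for $z\ge-1$.

## 4 Algorithm and Overview of Analysis

Let $c$ be a large universal constant, and set
$$d_\theta=\Big\lceil \frac{cd}{\theta^2}\Big\rceil,\quad R=\Big\lceil \frac{c\ln n}{\theta^2}\Big\rceil,\quad T^*=\Big\lceil \frac{cd^*}{\theta^2}\Big\rceil,\quad T=\min\{R,T^*\}.$$
We assume $n\ge d_\theta+\ln(1/\delta)$, since otherwise (1) is vacuous. A *vote* is either the sign of a sum of $T$ members of $\mathcal H$, or the constant $1$.

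The algorithm has three more integer parameters. For Theorem 2 they are
$$a=2,\qquad b=d,\qquad k=\lceil c(d^*/\theta^3)\ln(d^*/\theta)\rceil.\tag2$$
From these we define
$$J=16^k,\qquad \kappa=\frac1{(kbJ^2)^2\,T^*d},\qquad n_0=(96abk/\kappa)^k .$$

**Algorithm 1.** The input consists of independent samples $S_1,S_2,S_3$ of size $n$.

1. Let $\mathcal V=\textsf{WarmStart}(S_1,1/n_0)$ and $\mathcal C=\mathcal V$. If $n\le n_0$, go to step 4.
2. Let $B=\textsf{Pool}(S_1)$.
3. For each $v\in\mathcal V$:
   - Let $\mu_v$ be the equal mixture of the $x$-marginals of $S_1$ and of the examples in $S_1$ that $v$ misclassifies. If there are no such examples, use only the first marginal.
   - Let $\mathcal A_v=\textsf{Dictionary}(\text{level sets of }B\cup\{v\},\ \mu_v,\ k)$.
   - For $t\in\{0,\dots,n\}$, let $\mathcal A_{v,t}$ consist of the sets in $\mathcal A_v$ containing at most $t$ of the mistakes of $v$ on $S_1$.
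   - For all such $t$ and all $\rho\in\{1/n,2/n,\dots,1\}$, add the outputs of $\textsf{Correct}(v,\mathcal A_{v,t},J,\rho,S_2)$ to $\mathcal C$.
4. Return a member of $\mathcal C$ with the fewest mistakes on $S_3$.

Fix a near-optimal $f\in\mathcal F$. The four subroutines play the following roles.

**Pool** calls $\mathcal W$ on tuples of only $O(d/\theta)$ points. Such tuples are too small for the edge to generalize. Still, an edge $\theta$ on $d/\theta$ oppositely labeled pairs forces a hypothesis to separate $2d$ of them, which is more than a class of VC dimension $d$ can do by chance. It follows that, on $S_1$, the function $f$ is determined by fewer than $k$ members of the pool.

**Dictionary** avoids the $n^{dk}$ cost of searching for those members. Approximating a set to relative precision $\xi$ requires $\xi^{-O(d)}$ options and leaves a residual region of relative mass $\xi$. We approximate the next set only inside that region. Masses multiply and cannot fall far below $1/n$, so all $k$ sets share a single budget of $n^{O(d)}$. As a result, $f$ is expressed by a signed sum of a bounded number $J$ of sets from a family of size $n^{O(d)}$.

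Learning this sum directly would multiply the sample complexity by $J^2$. **WarmStart** prevents this loss. It produces a short list containing a classifier $v$ that errs on very few of the examples that $f$ gets right. The sets needed to turn $v$ into $f$ then contain only a $\kappa$ fraction as many mistakes of $v$ as $f$ makes in total.

**Correct** learns where to flip $v$. Its statistical error depends only on the mass of these mistakes, so the factor $\kappa$ cancels the dependence on $J$.

## 5 Conclusion

For $m_0\ge d$, the optimal exponent of black-box agnostic boosting with near-optimal sample complexity is $\Theta(\min\{m_0,d/\theta\})$. When $m_0<d$, our bounds on the number of calls still match, but the exponent of the running time remains open. It would also be useful to reduce $n_0$, and in particular to remove its dependence on $d^*$.

## Appendix A. Formal proof of Theorems 2 and 4

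We first state the guarantees of the four subroutines, which are proved in Appendix C. Resource bounds omit the factor $m_0/(1-\delta_0)$. Write $S_1=((x_i,y_i))_{i\le n}$ and $X=\{x_1,\dots,x_n\}$.

**Lemma 5 (Pool).** *In time $n^{O(s)}$ one can compute $B\subseteq\mathcal H$ with $|B|\le(2n)^d$ and the following property. For each $f\in\mathcal F$, with probability $1-\delta$, the restriction of $f$ to $X$ is a Boolean function of fewer than $k$ members of $B$, with $k$ as in (2).*

**Lemma 6 (Dictionary).** *Let $\mathcal B$ be a finite family of sets with $\Pi_{\mathcal B}(m)\le(am)^b$ for all $m\ge1$. Let $\mu$ be a distribution on $X$ giving each point mass at least $1/(2n)$, and let $n\ge(24ab)^k$. In time $n^{O(b)}|\mathcal B|^{O(1)}$ one can compute a family $\mathcal A$ such that:*

1. *$|\mathcal A|\le n^{12b}$, and each member of $\mathcal A$ is an intersection of at most $2k$ members of $\mathcal B$ or their complements.*
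2. *If $Z$ is an intersection of $k$ members of $\mathcal B$, then on $X$ the indicator $1_Z$ is a signed sum of at most $8^k$ sets $A\in\mathcal A$, each with $\mu(A\setminus Z)\le kn^{-1/k}$.*

**Lemma 7 (WarmStart).** *Let $\eta\in(0,1]$. In time $\min\{n,Tdd_\theta/\eta\}^{O(d_\theta)}n^{O(1)}$ one can compute a list $\mathcal V$ of majorities of three votes with the following property. If $f\in\mathcal F$ makes $K$ mistakes on $S_1$, then with probability $1-2\delta$ some $v\in\mathcal V$ satisfies*
$$|\{i: f(x_i)=y_i\ne v(x_i)\}|\le\eta K.\tag3$$

**Lemma 8 (Correct).** *Fix classifiers $v,f$, a finite family of sets $\mathcal A$, and $\rho\in(0,1]$. Put $L=\operatorname{err}_{\mathcal D}(f)$. Suppose that:*

- *$\mathbb P[x\in A,\ v(x)\ne y]\le V$ for every $A\in\mathcal A$;*
- *some signed sum $\zeta$ of at most $J$ sets of $\mathcal A$ satisfies $\mathbb P[\zeta(x)\ne1\{f(x)\ne v(x)\}]\le\tau$.*

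*From $v,\mathcal A,J,\rho$ and $n$ fresh examples, one can compute $n^2$ classifiers, using polynomially many operations and membership tests in $n$ and $|\mathcal A|$. With probability $1-4\delta$, one of them has error at most*
$$L+O\left(\sqrt{\frac{L\ln(1/\delta)}n}+\rho V+\frac{J^2\ln(2|\mathcal A|+1)}{\rho n}+J\tau+\frac{J\ln(1/\delta)}n\right).\tag4$$

Both upper bounds follow from one statement, in which the pool may come from a class other than $\mathcal H$.

**Theorem 9.** *Let $a,b,k\in\mathbb N$ and $\Pi_{\mathcal G}(m)\le(am)^b$ for all $m\ge1$. Suppose that* Pool *returns $B\subseteq\mathcal G$ with $|B|\le(an)^b$. Suppose also that each $f\in\mathcal F$ is, with probability $1-\delta$, a Boolean function on $X$ of fewer than $k$ members of $B$.*

*Then Algorithm 1 satisfies (1) with probability $1-O(\delta)$. Apart from* Pool*, it takes time $C_0n^{O(b)}$ and makes $C_0n^{O(1)}$ calls, where $C_0=\min\{n,n_0\}^{O(d_\theta)}$.*

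*Proof.* **Computational complexity.** We have $Tdd_\theta\le(T^*d)^2\le n_0^2$. So Lemma 7 with $\eta=1/n_0$ bounds the cost of step 1, and also $|\mathcal V|$, by $C_0n^{O(1)}$.

The level sets of $B\cup\{v\}$ have growth function at most $2((am)^b+1)\le(4am)^b$. When $n>n_0$, Lemma 6 therefore applies with $4a$ in place of $a$. Steps 3 and 4 then cost $n^{O(b)}$ for each $v$ and make no calls. Finally, $|\mathcal C|\le|\mathcal V|\,n^{O(1)}\le n^{O(d_\theta)}$.

**Generalization error.** Fix $f\in\mathcal F$ with $L:=\operatorname{err}_{\mathcal D}(f)\le\mathrm{err}^*+1/n$. Put
$$\Lambda=d_\theta\ln n+\ln(1/\delta),\qquad\Gamma=Td\ln n+\ln(1/\delta)\ge\Lambda .$$
We use a constant number of events, each of probability $1-O(\delta)$, and assume that all of them hold. The main step is to show that
$$\min_{w\in\mathcal C}\operatorname{err}_{\mathcal D}(w)\le L+O\big(\sqrt{L\Lambda/n}+\Gamma/n\big).\tag5$$

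By (F4), $f$ makes $K\le2Ln+\ln(1/\delta)$ mistakes on $S_1$. Let $v\in\mathcal V$ satisfy (3). By (F1), majorities of three votes have $\ln\Pi(2n)=O(Td\ln n)$. Applying (F3) to the events $\{f(x)=y\ne v(x)\}$, over all such majorities, gives
$$\operatorname{err}_{\mathcal D}(v)\le L+2\eta K/n+O(\Gamma/n)\le L+4\eta L+O(\Gamma/n).$$
Since $\eta=1/n_0\le\kappa$, this proves (5) if $n\le n_0$ or $\kappa L\le\Gamma/n$.

Assume from now on that $n>n_0$ and $\kappa L>\Gamma/n$. Then $K\le3Ln$, and both $\eta$ and $kn^{-1/k}$ are at most $\kappa/96$.

*Representing the correction.* Let $Z=\{x:f(x)\ne v(x)\}$. On $X$, this set is determined by $v$ and fewer than $k$ members of $B$. It is thus a disjoint union of at most $2^k$ intersections of $k$ level sets. By Lemma 6, $1_Z$ agrees on $X$ with a signed sum $\zeta$ of at most $J=16^k$ sets $A\in\mathcal A_v$, each with $\mu_v(A\setminus Z)\le\kappa/96$.

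By (3), $v$ makes at most $2K$ mistakes on $S_1$, and at most $\eta K$ of them lie in $Z$. By the definition of $\mu_v$, each set $A$ in $\zeta$ contains at most
$$\eta K+2\cdot2K\cdot\mu_v(A\setminus Z)\le\kappa K$$
of these mistakes. So $\zeta$ uses only sets from $\mathcal A:=\mathcal A_{v,t}$ with $t=\lfloor\kappa K\rfloor$.

*Passing to the population.* Consider the two families of events
$$\{x\in A,\ v(x)\ne y\}\qquad\text{and}\qquad\{\zeta(x)\ne1\{f(x)\ne v(x)\}\}.$$
Here $v$ ranges over all majorities of three votes, $A$ over intersections of at most $2k$ level sets of $\mathcal G\cup\{v\}$, and $\zeta$ over signed sums of at most $J$ such intersections. These families do not depend on the sample. As $n\ge a$, they have $\ln\Pi(2n)=O(kb\Gamma)$ and $\ln\Pi(2n)=O(kbJ\Gamma)$, respectively. By (F3), the hypotheses of Lemma 8 hold with
$$V=O(kb\,\kappa L),\qquad\tau=O(kbJ\,\Gamma/n),\qquad\ln(2|\mathcal A|+1)=O(b\Gamma).$$

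*Learning the correction.* Let $\Delta=\sqrt{\kappa L\Gamma/n}$, so that $\Delta\ge\Gamma/n$. The number $\sqrt{\Gamma/(\kappa Ln)}$ lies in $[n^{-1/2},1]$, so the algorithm tries some $\rho$ within a factor of two of it. For this $\rho$, both $\rho\kappa L$ and $\Gamma/(\rho n)$ are $O(\Delta)$. Each of the last four terms of (4) is then
$$O(kbJ^2\Delta)=O\left(\sqrt{\frac{L\Gamma}{T^*dn}}\right)=O\left(\sqrt{\frac{L\ln(n/\delta)}n}\right).$$
The sample $S_2$ is independent of $v,\mathcal A,\zeta$ and $\rho$, so Lemma 8 gives (5).

*Validation.* Let $L'$ be the left side of (5). Apply (F4) on $S_3$ to every member of $\mathcal C$, with confidence $\delta/|\mathcal C|$ and $\epsilon=\min\{1,\sqrt{\Lambda/(nL')}\}$. The output has error at most
$$(1+\epsilon)^2L'+O(\Lambda/(\epsilon n))=L'+O\big(\sqrt{L'\Lambda/n}+\Lambda/n\big).$$
By (5), $L'=O(L+\Gamma/n)$. Substituting this, (5) and $L\le\mathrm{err}^*+1/n$ yields (1). ∎

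*Proof of Theorem 2.* Apply Theorem 9 with $\mathcal G=\mathcal H$, the parameters (2) and Lemma 5, and rescale $\delta$ by a constant. Here $\ln n_0=O(k^2+k\ln d)$. ∎

*Proof of Theorem 4.* Since $\Pi_{\mathcal F}(m)\le2^{2^k}(am)^{bk}$, the number $d$ is bounded in terms of $a,b,k$. The dual VC dimension of $\mathcal F$ is below $2^{d+1}$ (Assouad, 1983).

By (F2), exhaustive empirical risk minimization over $\mathcal F$ on $m_0=O(d)$ examples is a $(1,\frac12,\frac12,m_0)$ weak learner with base class $\mathcal H=\mathcal F$. It has $\theta=1/4$, and the cost of a call depends only on $a,b,k$. Let Pool list the labelings of $X$ by $\mathcal G$, and apply Theorem 9 with $k+1$ in place of $k$. ∎

## Appendix B. Proof of Theorem 3

**The classes.** Let $\mathcal X=\{0,1,2,\dots\}$ and write $h_P=2\cdot1_P-1$. Put $d_0=\lfloor(d-1)/2\rfloor$ and $r=\lfloor1/(64\theta)\rfloor$. For $c\ge512$ we have $s_0\le rd_0$.

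Let $\mathcal H_0=\{\pm h_P:|P|\le d_0\}$. For a hidden set $A$, let
$$\mathcal F=\{h_A\},\qquad\mathcal H=\mathcal H_0\cup\{\pm h_A\}.$$
Any $2d_0+2$ points have at least six balanced labelings, and $\mathcal H_0$ realizes none of them. Hence $\operatorname{VC}(\mathcal H)\le2d_0+1\le d$.

Say that a sequence of examples *hits* if it contains at least $s_0$ distinct points of $A$. We build a weak learner that, on sequences that do not hit, follows a rule $\mathcal W_0$ independent of $A$.

Let $\varepsilon'=\min\{\varepsilon_0,2\theta\}$ and $\gamma'=2\theta+\varepsilon'\le\min\{\gamma_0,4\theta\}$. For $z\le1$ we have
$$\gamma'z-\varepsilon'=2\theta-\gamma'(1-z)\ge\gamma_0z-\varepsilon_0.$$
So it suffices to satisfy Definition 1 with $(\gamma',\varepsilon')$.

**The weak learner in case 1.** On input $S$, maximize the empirical correlation over $\mathcal H$ if $S$ hits, and over $\mathcal H_0$ otherwise, with fixed tie-breaking.

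If $S$ does not hit, split its points in $A$ into $r$ possibly empty blocks $P_i$ of size at most $d_0$. On $S$ we have $h_A=\sum_ih_{P_i}+(r-1)$, a sum of $2r-1\le1/\gamma'$ members of $\mathcal H_0$. Both classes are closed under negation. So, whether or not $S$ hits, the output has empirical correlation at least $\gamma'\operatorname{cor}_S(h_A)$. By (F2), with probability $1-\delta_0$ all correlations in $\mathcal H$ are estimated within $\varepsilon'/2$, which gives the guarantee.

**The weak learner in case 2.** Here $(\gamma',\varepsilon')=(4\theta,2\theta)$. Let $\phi(P)=\mathbb E_{\mathcal D'}[y1_P(x)]$, and let $\hat\phi$ be its empirical version. If $S$ hits, return $\pm h_A$ with a uniform sign. Otherwise:

- Among sets of at most $s_0$ sample points, each having $\hat\phi(\{x\})>0$, let $P^*$ maximize $\hat\phi$.
- Split $P^*$ into $r$ blocks of size at most $d_0$. Draw a block $P$ with probability proportional to $\hat\phi(P)$. If $P^*$ is empty, take $P=\emptyset$.
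- Return one of $1,-1,h_P,-h_P$ uniformly at random.

If $\operatorname{cor}_{\mathcal D'}(h_A)\le1/2$, nonnegative correlation suffices. By sign symmetry this has probability at least $1/2$.

Suppose instead that $\operatorname{cor}_{\mathcal D'}(h_A)>1/2$. Correlation $2\theta$ always suffices. Note that $2\phi(P)=\operatorname{cor}_{\mathcal D'}(h_P)+\operatorname{cor}_{\mathcal D'}(1)$. Since $m_0\ge cs_0$, (F2) shows that with probability $9/10$ we have $|\hat\phi-\phi|\le1/32$ on $A$ and on all sets of size at most $s_0$. Condition on such a sample.

If it hits, we succeed with probability at least $1/2$. If it does not hit and $|\phi(\mathcal X)|\ge1/8$, one of the constants works, and we succeed with probability at least $1/4$.

In the remaining case, $\phi(A)>3/16$, so $\hat\phi(P^*)\ge\hat\phi(A)\ge5/32$. The union of the blocks with $\phi<2\theta$ has $\hat\phi\le2\theta r+1/32\le2/32$. Thus $\phi(P)\ge2\theta$ with probability at least $3/5$, and then $h_P$ or the constant $1$ has correlation at least $2\theta$.

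Overall, the success probability is at least $\frac9{10}\cdot\frac35\cdot\frac14>\frac18\ge1-\delta_0$.

**The hard distribution.** Draw independent uniform signs $y_1,\dots,y_N$. Put each $x\in\{1,\dots,N\}$ with $y_x=1$ into $A$ independently with probability $\alpha=2\varepsilon/L$. Let $\mathcal D$ give mass $1-2L$ to $(0,-1)$ and mass $2L/N$ to each $(x,y_x)$. As $N\to\infty$, $\mathrm{err}^*$ tends in probability to $L(1-\alpha)=L-2\varepsilon$.

Suppose the booster makes at most $q$ calls. Run it against $\mathcal W_0$, stopping it with a constant output if it exceeds $q$ calls. This run is independent of the labels outside the training sample. So, with probability $1-o(1)$, its output has error at least $L-o(1)$, which exceeds $\mathrm{err}^*+\varepsilon$.

Given all the labels, this run is also independent of $A$. Each of its calls therefore hits with probability at most $\binom{m_0}{s_0}\alpha^{s_0}$. If no call hits, the run coincides with the run against $\mathcal W$ on the same coins. Hence
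$$\frac12\le q\binom{m_0}{s_0}\alpha^{s_0}+o(1).$$
Letting $N\to\infty$ finishes the proof. ∎

## Appendix C. Deferred proofs

Let $M=\lceil c(d_\theta\ln n+\ln(1/\delta))\rceil$ and $M'=\lceil M/(1-\delta_0)\rceil$. For a labeled sequence $Q$, the routine $\textsf{Weak}(Q)$ repeatedly calls $\mathcal W$ on $m_0$ uniform draws from $Q$. It returns the first $h$ with $\operatorname{cor}_Q(h)\ge2\theta$, and gives up after $M'$ calls. If $Q$ is labeled by a member of $\mathcal F$, it gives up with probability at most $\delta_0^{M'}\le e^{-M}$.

### Proof of Lemma 5

Let $p=\lceil d/\theta\rceil$. To any $p$ pairs $(z_i,z_i')\in X^2$, associate the sequence $Q$ that labels each $z_i$ by $1$ and each $z_i'$ by $-1$.

- If $m_0\ge2p$, run $\textsf{Weak}$ on all these sequences. There are at most $n^{2p}$.
- If $m_0<2p$, call $\mathcal W$ exactly $M'$ times on every sequence in $(X\times\{\pm1\})^{m_0}$.

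Form $B$ by keeping one returned hypothesis for each labeling of $X$. The time is $n^{O(s)}$, and $|B|\le(2n)^d$ by (F1).

Say that $h$ *splits* $(z,z')$ if $h(z)=1$ and $h(z')=-1$. Let $\mathcal P\subseteq X^2$ be the set of pairs split by $f$. If it is empty, then $f$ is constant on $X$ and there is nothing to prove.

For any $p$ pairs from $\mathcal P$, with probability $1-e^{-M}$ some $h\in B$ has $\operatorname{cor}_Q(h)\ge2\theta$. When $m_0<2p$, this is because, by averaging, $\mathcal W$ succeeds for $Q$ with probability at least $1-\delta_0$ on some fixed sequence in $Q^{m_0}$. Moreover, $\operatorname{cor}_Q(h)$ is at most the fraction of the $p$ pairs that $h$ splits. By a union bound, with probability $1-\delta$,
$$\text{among any $p$ pairs from $\mathcal P$, at least $2d$ are split by a single $h\in B$,}\tag6$$
where repetitions are counted. Assume (6). Let $r=\lceil81(p/d)^3\rceil=O(\theta^{-3})$ and $m=pr$.

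We claim that, for every distribution $\nu$ on $\mathcal P$, some $h\in B$ splits $\nu$-mass at least $1/(2r)$. Suppose not, and draw $m$ independent pairs from $\nu$. Let $E$ be the event that some $h\in B$ splits at least $2d$ of the first $p$ pairs and at most $2p$ pairs in total.

Choose $h$ from the first $p$ pairs using (6). In expectation it splits fewer than $m/(2r)=p/2$ of the remaining pairs. Markov's inequality gives $\mathbb P(E)\ge1/2$.

Now fix the $m$ pairs and permute them uniformly, which preserves their distribution. By (F1), there are at most $(2em/d)^d$ splitting patterns. A pattern with at most $2p$ split pairs puts at least $2d$ of them in the first $p$ positions with probability at most $\binom{2p}{2d}r^{-2d}$. Hence
$$\mathbb P(E)\le\Big(\frac{2epr}d\Big)^d\Big(\frac{ep}{dr}\Big)^{2d}=\Big(\frac{2e^3(p/d)^3}{r}\Big)^d<\frac12 .$$
This contradiction proves the claim.

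By the minimax theorem, some distribution on $B$ splits every pair of $\mathcal P$ with probability at least $1/(2r)$. The events $\{h:h\text{ splits }(z,z')\}$ have growth function at most $(2j)^{2d^*}$ on $j$ hypotheses. By (F3), with positive probability $O(rd^*\ln(rd^*))<k$ draws meet all these events. The drawn hypotheses distinguish any two points of $X$ on which $f$ differs, so they determine $f$ on $X$. ∎

### Proof of Lemma 6

Let $\sigma=n^{-1/k}$. A *state* is a pair $(A,\ell)$ with $\ell\in\{0,\dots,k\}$ and $\mu(A)\le\sigma^\ell$. For a state and $0\le j\le k-\ell$, greedily choose a maximal family $N_j\subseteq\mathcal B$ whose distinct members $U,U'$ satisfy
$$\mu\big(A\cap(U\triangle U')\big)>\sigma^{\ell+j+1}/2 .$$

**Size of the nets.** Suppose $N=|N_j|\ge2$. Under $\mu(\cdot\mid A)$, the members of $N_j$ are at pairwise distance more than $\xi=\sigma^{j+1}/2$. So $\lceil2\ln N/\xi\rceil\le3\ln N/\xi$ random points distinguish all of them with positive probability. Using $\ln N\le2bN^{1/(2b)}$, we obtain
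$$N\le(3a\ln N/\xi)^b\le(6ab/\xi)^b\sqrt N .$$
Thus $|N_j|\le(12ab\,\sigma^{-(j+1)})^{2b}$.

**The tree.** The children of $(A,\ell)$ are:

- with *jump* $0$, the states $(A\cap U,\ell)$ for $U\in N_0$;
- with *jump* $j\in\{1,\dots,k-\ell\}$, those pairs $(A\cap(U\setminus U'),\ell+j)$ that are states, where one of $U,U'$ is in $N_j$ and the other is in $N_{j-1}$.

Grow the tree from $(\mathcal X,0)$, and let $\mathcal A$ be the family of sets at depth $k$. Each is an intersection of at most $2k$ members of $\mathcal B$ or their complements.

A node has at most $2(12ab\,\sigma^{-(j+1)})^{4b}$ children with jump $j$. The jumps along a path sum to at most $k$. So there are at most $\binom{2k}k\le4^k$ jump sequences, and each has $\sum_i(j_i+1)\le2k$. The number of nodes at any depth is therefore at most
$$8^k(12ab)^{4bk}\sigma^{-8bk}\le(24ab)^{4bk}n^{8b}\le n^{12b}.$$
This gives part 1 and the time bound.

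**The expansion.** Fix a state $(A,\ell)$ and $H\in\mathcal B$. By maximality, there are $U_j\in N_j$ with $\mu(A\cap(H\triangle U_j))\le\sigma^{\ell+j+1}/2$. For $j=k-\ell$ this bound is below $1/(2n)$, so $U_{k-\ell}$ and $H$ agree on $A\cap X$. Telescoping gives, on $X$,
$$1_{A\cap H}=1_{A\cap U_0}+\sum_{j=1}^{k-\ell}\Big(1_{A\cap(U_j\setminus U_{j-1})}-1_{A\cap(U_{j-1}\setminus U_j)}\Big).\tag7$$
By the triangle inequality, both sets in the $j$th summand have mass at most $\sigma^{\ell+j}$. So every term on the right is a child of $(A,\ell)$.

Let $Z=H_1\cap\dots\cap H_k$. Starting from the root, apply (7) with $H_1$, then to each resulting term with $H_2$, and so on. Each jump sequence contributes at most $2^k$ terms, so there are at most $8^k$ in total.

A term with some positive jump has mass at most $\sigma$. The only other term is the end $A_k$ of a path $A_1\supseteq\dots\supseteq A_k$ of zero jumps. It satisfies
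$$\mu(A_k\setminus Z)\le\sum_i\mu(A_i\setminus H_i)\le k\sigma/2.\qquad∎$$

### Proof of Lemma 7

**Fitting.** The routine $\textsf{Fit}(Q)$ takes at most $n$ labeled examples. It returns either a vote consistent with $Q$, or a *conflict* consisting of at most $d_\theta$ of the examples. On empty input it returns the constant $1$.

Otherwise it runs exponential weights over the examples for $R$ rounds, with rate $\theta/4$ and losses $yh_r(x)$. In round $r$, with current distribution $P_r$, it draws $Q'\sim P_r^{d_\theta}$ and runs $\textsf{Weak}(Q')$.

- If $\textsf{Weak}$ gives up, it returns $Q'$ as a conflict.
- If $\textsf{Weak}$ returns $h$ with $\operatorname{cor}_{P_r}(h)\ge\theta$, it sets $h_r=h$.
- Otherwise it redraws $Q'$. By (F2), this has probability at most $1/e$.

If all rounds finish, (F5) shows that every $(x,y)\in Q$ satisfies
$$\frac1R\sum_ryh_r(x)\ge\theta-\frac{4\ln n}{\theta R}-\frac\theta4\ge\frac\theta2.\tag8$$
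If $T=R$, the routine returns the resulting vote. If $T<R$, it repeatedly draws $T$ of the $h_r$ uniformly until their vote is consistent with $Q$. By (8) and (F2) for the dual class, an attempt fails with probability at most $1/e$.

Both retry loops are capped at $M$ attempts, after which the algorithm aborts with a constant output. The procedure below uses $n^{O(d_\theta)}$ loops and runs of $\textsf{Weak}$. By the choice of $M$, with probability $1-\delta$ it does not abort and every conflict contains an example misclassified by $f$. We argue on this event.

**Listing labelings.** For an index set $I$, the routine $\textsf{Label}(I)$ extends labelings one index at a time, keeping those on which $\textsf{Fit}$ returns a vote. The labeling by $f$ survives.

Every surviving labeling satisfies (8) for some average of members of $\mathcal H$. So, if the survivors shatter $m$ indices, then $\mathcal H$ has Rademacher complexity at least $\theta/2$ on the corresponding points, and (F2) gives $m\le d_\theta$. By (F1), at most $(|I|+1)^{d_\theta}$ labelings survive at each stage.

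**Deleting conflicts.** Given a labeling of $I$, the routine $\textsf{Delete}$ overwrites the labels of $S_1$ on $I$. While $\textsf{Fit}$ returns a conflict on the remaining examples, it deletes the indices of that conflict lying outside $I$. If there are none, it abandons this labeling. Otherwise it ends, after at most $n+1$ runs of $\textsf{Fit}$, with a vote $w$ and a deleted set $E$.

Suppose $I$ is labeled by $f$. Then each conflict removes one of the $K$ examples that $f$ misclassifies, so $|E|\le d_\theta K$. Also, $w$ agrees with $f$ on $I$, and every index with $f(x_i)=y_i\ne w(x_i)$ lies in $E$.

**The list.** Let $u=\lceil c(Tdd_\theta/\eta)^2\rceil$. Let $\operatorname{Sub}(E)$ be $E$ itself if $|E|\le u$, and the set of $u$ uniform draws from $E$ otherwise. Votes have $\ln\Pi(2u)=O(Td\ln u)$. So (F3) shows that, with probability at least $3/4$,
$$\text{every vote that agrees with $f$ on }\operatorname{Sub}(E)\text{ disagrees with $f$ on at most }\frac{\eta|E|}{3d_\theta}\text{ indices of }E.\tag9$$
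Repeat the following $\lceil\log_2(1/\delta)\rceil$ times.

1. Run $\textsf{Delete}$ with $I=\emptyset$ to get $(v_1,E_1)$. Let $I_1=\operatorname{Sub}(E_1)$.
2. For each labeling in $\textsf{Label}(I_1)$, run $\textsf{Delete}$ to get $(v_2,E_2)$. Let $I_2=\operatorname{Sub}(E_2)$.
3. Within each such branch, for each labeling in $\textsf{Label}(I_1\cup I_2)$, let $v_3$ be the vote that $\textsf{Fit}$ returned for it. Add the majority of $v_1,v_2,v_3$ to $\mathcal V$.

A repetition has at most $(2\min\{u,n\}+1)^{2d_\theta}$ branches, which gives the time bound.

Follow the branch in which both labelings are those of $f$. With probability at least $1/2$, (9) holds for both $E_1$ and $E_2$. So it holds for both in some repetition, except with probability $\delta$.

In that repetition, let $M_j=\{i:f(x_i)=y_i\ne v_j(x_i)\}$. Then $M_1\subseteq E_1$ and $M_2\subseteq E_2$. The votes $v_2$ and $v_3$ agree with $f$ on $I_1$, and $v_3$ agrees with $f$ on $I_2$. By (9), each of $M_1\cap M_2$, $M_1\cap M_3$ and $M_2\cap M_3$ has size at most $\eta K/3$. The majority errs only where two votes err, which proves (3). ∎

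### Proof of Lemma 8

Run exponential weights with rate $\rho/J$ on the experts $\mathcal U=\{0\}\cup\{\pm1_A:A\in\mathcal A\}$. From the distribution $w_t$, define the functions
$$z_t=J\,\mathbb E_{g\sim w_t}g,\qquad q_t=\mathbb E_{g\sim w_t}g^2,\qquad u_t=z_t-\rho q_t,$$
and let $\pi_t$ be $u_t$ clipped to $[0,1]$. We regard $\pi_t(x)$ as the probability of flipping $v(x)$.

Let $(x_t,y_t)$ be the $t$th fresh example and $\xi_t=y_tv(x_t)$. Define
$$r_t=\begin{cases}1&\text{if }\xi_t=1\text{ and }u_t(x_t)>0,\\-1&\text{if }\xi_t=-1\text{ and }u_t(x_t)<1,\\0&\text{otherwise,}\end{cases}$$
and charge expert $g$ the loss $r_tg(x_t)$. For each $t,j\in\{1,\dots,n\}$, output the classifier that flips $v(x)$ exactly when $\pi_t(x)\ge j/n$.

**A pathwise bound.** Let $\chi=1\{f\ne v\}$. In round $t$, all functions below are evaluated at $x_t$. Padding with zeros, write $\zeta$ as a sum of exactly $J$ experts. Adding (F5) over these experts gives
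$$\sum_tr_t(z_t-\zeta)\le\frac{J^2\ln|\mathcal U|}\rho+\rho\sum_tr_t^2q_t.\tag{10}$$

The randomized prediction has loss $\ell_t=1\{\xi_t=-1\}+\xi_t\pi_t\in[0,1]$, while $f$ has loss $1\{\xi_t=-1\}+\xi_t\chi$. We claim that
$$\xi_t(\pi_t-\chi)\le r_t(u_t-\chi).$$
If $r_t=1$, this holds because $\pi_t\le u_t$. If $r_t=-1$, it holds because $\pi_t\ge u_t$. If $r_t=0$, the left side is $-\chi$ or $\chi-1$, so it is nonpositive.

Sum the claim over $t$, substitute $u_t=z_t-\rho q_t$, and apply (10). The coefficient of $\rho q_t$ becomes $r_t^2-r_t$, which vanishes unless $r_t=-1$. Thus the second-order term is paid only on mistakes of $v$. Since $|\zeta-\chi|\le J+1$,
$$\sum_t\ell_t\le\sum_t1\{f\ne y_t\}+\frac{J^2\ln|\mathcal U|}\rho+2\rho\sum_t1\{\xi_t=-1\}q_t+(J+1)\sum_t1\{\zeta\ne\chi\}.$$

**Concentration.** The summands of the three sums on the right lie in $[0,1]$. Their conditional means are at most $L$, $V$ and $\tau$, respectively. Apply (F4) with $\epsilon=1$ to the last two sums. Apply it with $\epsilon=\min\{1,\sqrt{\ln(1/\delta)/(nL)}\}$ to the first sum, and in the reverse direction to $\sum_t\ell_t$.

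The conditional mean of $\ell_t$ is the population error of the $t$th randomized predictor. So, with probability $1-4\delta$, the average of these $n$ errors is at most (4). For each $t$, averaging the output classifiers over $j$ reproduces $\pi_t$ within $1/n$. Hence one of the $n^2$ classifiers satisfies (4). ∎
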